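# The Price of Transformation: Smoothing Curves Observed at Irregular Times

Claude

*Autonomous unpublished manuscript*

The CATS procedure of Serban and Wasserman orthogonalizes the cosine basis at the $m$ observation times and keeps the leading coefficients. We determine how much can be gained by changing the basis. The setting is Gaussian regression with known variance and squared error at the observation times, which may be repeated. The curve lies in a Sobolev ball of unknown bounded radius, whose unknown order ranges over a compact interval above $1/2$. The price of a method is the largest ratio of its maximum risk to the minimax risk for the same time points.

The price of the cosines grows as a power of $m$. Among bases chosen without seeing the time points, the least price has order $\sqrt{\log m}$. It is attained by a random basis, with the risk averaged over the basis. Among bases computed from the time points, the least price has order $\sqrt{\log m/\log\log m}$. The lower bounds hold for all monotone shrinkage of the coefficients, even when an oracle chooses it.

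Key words and phrases: Adaptation, curve clustering, irregular design, lower bounds, ordered linear smoothers, random features.

## 1 Introduction

Serban and Wasserman (2005) cluster curves after transforming and smoothing them. Their transformation applies the Gram-Schmidt process to the cosines, evaluated at the available time points. Their smoother truncates the result. Screening, confidence balls and clustering all use the retained coefficients, so one ordered basis must represent Sobolev curves of unknown order economically at the given times.

We ask how well any ordered basis can do this. Since some sets of time points are much easier than others, we compare with the minimax risk for the time points actually used. The table gives the order of the least possible price, in the model of Section 2.

| Basis | Order $\beta$ known | Order unknown, in $[\beta_1,\beta_2]$ |
|---|---|---|
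| Computed from the time points | $1$ (classical) | $\sqrt{\log m/\log\log m}$ |
| Chosen in advance, possibly at random | $\sqrt{\log m}$ | $\sqrt{\log m}$ |
| Cosines | at least $m^{1/(2\beta(2\beta+1))}$ | at least $m^{1/(2\beta_1(2\beta_1+1))}$ |

Here $1/2<\beta_1<\beta_2$. For known $\beta$, the lower bound in the second row excludes $\beta=5/2,9/2,13/2,\ldots$

Thus the transformation in CATS can be improved by a power of $m$, but no replacement is minimax up to a constant at all designs and orders. The lower bound in the first row covers every family of ordered linear smoothers (Kneip, 1994). These include smoothing splines of any one order and ridge regression with any one kernel, even a kernel built for the design.

Shrinkage in an economical basis is developed by Beran and Dümbgen (1998) and Beran (2000). Trigonometric regression under a smooth design density is studied by Eubank, Hart and Speckman (1990). For known order, the right design-dependent basis is classical (Demmler and Reinsch, 1975; Speckman, 1985; Donoho, Liu and MacGibbon, 1990). At arbitrary designs the worst-case rate $m^{-2\beta/(2\beta+1)}$ can be reached by model selection (Baraud, 2000), or by projection on the subspaces of Kashin (1977). That rate can exceed the minimax risk of a given design by a power of $m$.

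For random features see Bach (2017), whose sampling distribution depends on the kernel and on the design distribution, and Wang (2026), who obtains rates under source and capacity conditions. Our random basis depends on neither the design nor the order. We know of no earlier determination of the two logarithmic orders in the table.

## 2 The Model

It suffices to consider one curve at a time:

$$Y_i=f(t_i)+\epsilon_i,\qquad i=1,\ldots,m. \tag{1}$$

The errors are independent $N(0,1)$, the known noise level having been scaled to one. The *design* $t=(t_1,\ldots,t_m)$ is any point of $[0,1]^m$, and $\mu$ is its empirical measure. We identify a function with its vector of values and put $\langle u,v\rangle=m^{-1}\sum_i u_iv_i$. The norm $\|\cdot\|$ and the distance $\operatorname{dist}$ refer to this inner product. It is the Euclidean one for the Gram-Schmidt coefficients used in CATS.

Let $\phi_0=1$ and $\phi_j(x)=\sqrt2\cos(\pi jx)$. For $f=\sum_{j\ge0}a_j\phi_j$ define

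$$|f|_\beta^2=\sum_{j\ge1}j^{2\beta}a_j^2,\qquad \mathcal F_\beta(c)=\{f:|f|_\beta\le c\}.$$

We take $\beta\in B=[\beta_1,\beta_2]$ with $\beta_1>1/2$, and $0<c\le1$. The minimax risk at the design $t$ is

$$R^*(t,\beta,c)=\inf_{\widehat f}\sup_{f\in\mathcal F_\beta(c)}\mathbb E\|\widehat f-f\|^2 .$$

The *price* of a method $\widehat f$ is the supremum of $\mathbb E\|\widehat f-f\|^2/R^*(t,\beta,c)$ over $t$, $\beta$, $c$ and $f\in\mathcal F_\beta(c)$.

Positive constants $C$ and $\kappa$ may change from line to line. They depend only on $B$, or on $\beta$ when one order is fixed. Throughout, $m$ exceeds such a constant and $\ell=\log m$.

Two elementary estimates will be used repeatedly. Put $M=\lceil m^{1/(2\beta_1-1)}\rceil$. By Cauchy-Schwarz, every $f\in\mathcal F_\beta(1)$ satisfies

$$\sup_x\Big|\sum_{j>k}a_j\phi_j(x)\Big|^2\le Ck^{1-2\beta}, \tag{2}$$

which is at most $C/m$ when $k=M$.

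Next, let $u$ be smooth, even and 2-periodic, and let $r=\lceil\beta_2\rceil$. Suppose that $|u|\le C$ and $|u^{(r)}|\le Ch^{-r}$, and that the support of $u$ in $[0,1]$ has measure at most $a$. Hölder's inequality for the cosine coefficients gives

$$|u|_\beta^2\le\Big(\int_0^1u^2\Big)^{1-\beta/r}\Big(\int_0^1(u^{(r)})^2\Big)^{\beta/r}\le Cah^{-2\beta}. \tag{3}$$

## 3 Transforms of Curves

A *transform* is an ordered orthonormal system $\psi_1,\ldots,\psi_d$ in $\mathbb R^m$. It may be random, independently of the errors, and expectations then include this randomness. Write $V_J$ for the span of its first $\min(J,d)$ vectors. Given the transform, the coefficients $Z_j=\langle Y,\psi_j\rangle$ are independent $N(\theta_j,1/m)$, where $\theta_j=\langle f,\psi_j\rangle$.

A transform is *design-free* if it comes from a list of functions $g_1,g_2,\ldots$ on $[0,1]$ whose law does not depend on $t$. The law may depend on $m$. The functions are evaluated at the design and orthogonalized in order, discarding each one that lies in the span of its predecessors. In particular, $V_J$ contains $g_1,\ldots,g_J$. The cosine transform of CATS is design-free.

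### 3.1 The Benchmark

Put $\overline\phi_j=\phi_j-\langle\phi_j,1\rangle1$. Let $\lambda_1\ge\cdots\ge\lambda_m=0$ be the eigenvalues of

$$G_\beta=\sum_{j\ge1}j^{-2\beta}\,\overline\phi_j\otimes\overline\phi_j .$$

The *effective dimension* $n=n(t,\beta,c)$ is the least positive integer with $c^2\lambda_n\le n/m$. The following lemma is standard; see Donoho, Liu and MacGibbon (1990).

**Lemma 1** *We have $\kappa n/m\le R^*(t,\beta,c)\le2n/m$ and $n\le Cm^{1/(2\beta+1)}$. With $\tau=n/(mc^2)$, there is an $n$-dimensional space $E\subset\mathbb R^m$ such that*

$$\operatorname{dist}(g,E)^2\le\tau|g|_\beta^2\quad\text{whenever }|g|_\beta<\infty. \tag{4}$$

**Proof.** The centered curves of $\mathcal F_\beta(c)$ form an ellipsoid with semi-axes $c\sqrt{\lambda_i}$. Let $E$ be spanned by $1$ and the first $n-1$ eigenvectors. Then (4) holds, and projection on $E$ has risk at most $2n/m$.

For $i<n$ we have $c^2\lambda_i>(n-1)/m$. So the class contains all $2^n$ vectors with coordinates $\pm m^{-1/2}$ in this basis of $E$. The uniform prior on them has Bayes risk at least $\kappa n/m$.

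Finally, the first $k$ terms of $G_\beta$ have total rank at most $k$, and the rest have total trace at most $Ck^{1-2\beta}$. Hence $\lambda_{2k}\le Ck^{-2\beta}$, which bounds $n$. ∎

### 3.2 Smoothing

For weights $w$, put $\widehat f_w=\sum_jw_jZ_j\psi_j$. Let $\mathcal M$ be the set of monotone weights, $1\ge w_1\ge\cdots\ge w_d\ge0$. Truncation after $J$ terms is a special case, written $\widehat f^J$.

Our upper bounds use truncation at the value $\widehat J\in\{1,\ldots,d\}$ that minimizes Mallows' criterion $2J/m-\sum_{j\le J}Z_j^2$. For every fixed transform and every $f$,

$$\mathbb E\|\widehat f^{\widehat J}-f\|^2\le C\min_{J\ge1}\Big\{\operatorname{dist}(f,V_J)^2+\frac Jm\Big\} \tag{5}$$

with an absolute constant. This is the model selection theorem of Birgé and Massart (2001); take model weights $J/50$ in Theorem 4.2 of Massart (2007). Applied to the eigenbasis in Lemma 1, it gives the classical entry of the table.

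Our lower bounds allow the weights to depend on both $Y$ and $f$.

**Lemma 2** *For every fixed transform, every $f$ and every $J\ge1$,*

$$\mathbb E\inf_{w\in\mathcal M}\|\widehat f_w-f\|^2\ge\kappa\min\Big\{\frac Jm,\ \operatorname{dist}(f,V_J)^2\Big\}.$$

**Proof.** This is immediate if $d\le J$. Otherwise complete the transform to a basis of $\mathbb R^m$, giving weight zero to the new vectors. Change signs so that all $\theta_j\ge0$, and put $\xi_j=Z_j-\theta_j$. When $\xi_j\le0$,

$$|w_jZ_j-\theta_j|=(1-w_j)\theta_j+w_j|\xi_j|.$$

Considering the cases $w_J\ge1/2$ and $w_J<1/2$, we see that the loss is at least $\frac14\min(A,A')$, where

$$A=\sum_{j\le J}\xi_j^2I(\xi_j\le0),\qquad A'=\sum_{j>J}\theta_j^2I(\xi_j\le0).$$

These variables are independent. By symmetry, $A'\ge\operatorname{dist}(f,V_J)^2/2$ with probability at least $1/2$. Symmetry and the Paley-Zygmund inequality give

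$$\mathbb P\big(A\ge J/(4m)\big)\ge\tfrac12\mathbb P(\chi^2_J\ge J/2)\ge1/24.\qquad∎$$

## 4 Two Transforms

### 4.1 Approximating a Single Cosine

Inequality (4) gives $\operatorname{dist}(\phi_j,E)^2\le\tau j^{2\beta}$. The next lemma gains a factor $n/j$, for every design. Its counting of cells by mass is in the spirit of Birman and Solomjak (1967).

**Lemma 3** *If a space $E$ of dimension $n\ge1$ satisfies (4) for some $\tau>0$, then*

$$\operatorname{dist}(\phi_j,E)^2\le Cn\tau j^{2\beta-1}\qquad\text{for all }j\ge1.$$

**Proof.** Put $h=1/j$. Fix a smooth even probability density $\rho$ supported in $(-1/2,1/2)$, and let $\rho_h=\rho(\cdot/h)/h$. For $I\subset[0,1]$, let $I^+$ be the open $h/2$-neighborhood of $I\cup(-I)$ in $\mathbb R/2\mathbb Z$. Set $\chi_I=1_{I^+}*\rho_h$. This function takes values in $[0,1]$, equals one on $I$, and vanishes at points of $[0,1]$ at distance at least $h$ from $I$.

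We show in the Appendix that, for intervals $I_i$ at mutual distance at least $h$,

$$\Big|\sum_ia_i\chi_{I_i}\Big|_\beta^2\le C_1h^{1-2\beta}\sum_ia_i^2. \tag{6}$$

It follows that at most $n$ such intervals can satisfy $\mu(I_i)>C_1\tau h^{1-2\beta}$. If there were more, some combination $g=\sum a_i\chi_{I_i}$ with $a\ne0$ would be orthogonal to $E$. Then

$$\operatorname{dist}(g,E)^2=\|g\|^2\ge\sum_ia_i^2\mu(I_i)>\tau|g|_\beta^2,$$

contrary to (4).

Partition $[0,1]$ into $j$ cells of length $h$. Give a cell $Q$ the score $\min\{1,\mu(Q)h^{2\beta-1}/\tau\}$. Moving from left to right, group the cells into runs, closing a run as soon as its total score exceeds $C_1$. Alternate closed runs are at distance at least $h$, so there are at most $2n$ closed runs. The total score is therefore at most $(2n+1)(C_1+1)\le Cn$.

Let $H$ be the union of the cells of score one. There are at most $Cn$ such cells, and $\mu(H^c)\le Cn\tau h^{1-2\beta}$. Inequality (3), with $a=Cnh$, gives $|\chi_H\phi_j|_\beta^2\le Cnh^{1-2\beta}$. Hence

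$$\operatorname{dist}(\phi_j,E)^2\le2\tau|\chi_H\phi_j|_\beta^2+2\|(1-\chi_H)\phi_j\|^2\le Cn\tau h^{1-2\beta}.\qquad∎$$

### 4.2 Transforming Without the Design

Put $u_j=(\log j)/\sqrt\ell$ and $P=\lceil\beta_2\sqrt\ell+2u_M\rceil$, so that $P\le C\sqrt\ell$. With independent standard normal variables $\xi_{pij}$, define

$$g_{p,i}=\sum_{j=1}^M\xi_{pij}\exp(pu_j-u_j^2)\,\phi_j,\qquad p=-P,\ldots,P,\quad i=1,\ldots,2m+2. \tag{7}$$

List the constant function first, then all the $g_{p,1}$, then all the $g_{p,2}$, and so on.

Each spectrum in (7) is a Gaussian window in log frequency. Multiplication by $j^\beta$ only translates and rescales such a window. This is why one list serves all orders.

**Theorem 1** *For the design-free transform (7), every design $t$, every $\beta\in B$ and every $0<c\le1$,*

$$\sup_{f\in\mathcal F_\beta(c)}\mathbb E\|\widehat f^{\widehat J}-f\|^2\le C\sqrt{\log m}\;R^*(t,\beta,c).$$

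*The expectation is over the errors and the basis.*

**Proof.** Take $n,\tau,E$ from Lemma 1 and let $\Pi$ be the projection on $E$. Define $T:\mathbb R^M\to\mathbb R^m$ by $Tx=\sum_jx_jj^{-\beta}\phi_j$, and put $T'=(I-\Pi)T$. We write $|\cdot|$ for the usual Euclidean norm. By (2), $f$ is within squared distance $C/m$ of $a_0+Tx$ for some $x$ with $|x|\le c$.

*Step 1. Windows.* Put $v_p=(p+\beta\sqrt\ell)/2$. Let $D_p$ be the diagonal matrix with entries $\exp\{-(u_j-v_p)^2\}$. Then $g_{p,i}=e^{v_p^2}\,TD_p\xi_{pi}$, where $\xi_{pi}=(\xi_{pij})_{j\le M}$.

The $v_p$ form a grid of spacing $1/2$ whose range contains $[0,u_M]$. Thus $S=\sum_pD_p^2$ satisfies $\kappa I\preceq S\preceq CI$. With $y_p=D_pS^{-1}x$,

$$x=\sum_pD_py_p,\qquad\sum_p|y_p|^2\le Cc^2. \tag{8}$$

By (4), $\|T'\|_{\rm op}^2\le\tau$. By Lemma 3, the Hilbert-Schmidt norms satisfy

$$\|T'D_p\|_{\rm HS}^2\le Cn\tau\sum_{j\le M}\frac{e^{-2(u_j-v_p)^2}}{j}\le Cn\tau\sqrt\ell. \tag{9}$$

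The last step holds because the indices with $u_j$ in any unit interval have $\sum1/j\le1+\sqrt\ell$.

*Step 2. Fitting each window.* We use the Gaussian sketching calculation of Halko, Martinsson and Tropp (2011) within each window. Let $q=2n+2$, and let $\Omega_p$ have columns $\xi_{p1},\ldots,\xi_{pq}$. Let $Q_p$ be the projection of $\mathbb R^M$ on the row space of $\Pi TD_p$. Its rank $n_p$ is at most $n$.

Let $b_p$ be the solution of least norm to $Q_p\Omega_pb=Q_py_p$, which exists almost surely. The mean of an inverse Wishart matrix gives

$$\mathbb E|b_p|^2=\frac{|Q_py_p|^2}{q-n_p-1}\le\frac{|y_p|^2}{n}. \tag{10}$$

*Step 3. Adding the errors.* Since $\Pi TD_p(I-Q_p)=0$,

$$e:=Tx-\sum_pTD_p\Omega_pb_p=\sum_pT'D_p(I-Q_p)(y_p-\Omega_pb_p).$$

Condition on all the matrices $Q_p\Omega_p$. The vectors $(I-Q_p)\Omega_pb_p$ are then independent and centered, with covariances $|b_p|^2(I-Q_p)$. Also, $|\sum D_pz_p|^2\le\|S\|_{\rm op}\sum|z_p|^2$ for any vectors $z_p$. So (8)–(10) give

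$$\mathbb E\|e\|^2\le\tau\Big|\sum_pD_p(I-Q_p)y_p\Big|^2+\sum_p\mathbb E|b_p|^2\,\|T'D_p\|_{\rm HS}^2\le C\tau c^2\sqrt\ell=\frac{Cn\sqrt\ell}{m}.$$

The vector $a_0+\sum_pTD_p\Omega_pb_p$ lies in $V_J$ for $J=1+q(2P+1)\le Cn\sqrt\ell$. Apply (5) conditionally on the basis, and then Lemma 1. ∎

### 4.3 Transforming With the Design

When the design may be used, we merge the eigenbases belonging to several orders. A convexity argument shows that few orders are needed.

**Theorem 2** *For every design $t$ there is a nonrandom transform, depending only on $t$ and $B$, such that for all $\beta\in B$ and $0<c\le1$,*

$$\sup_{f\in\mathcal F_\beta(c)}\mathbb E\|\widehat f^{\widehat J}-f\|^2\le C\sqrt{\frac{\log m}{\log\log m}}\;R^*(t,\beta,c).$$

**Proof.** Let $G^M_\beta$ be the sum of the first $M$ terms of $G_\beta$. Its eigenvalues $\nu_i(\beta)$ are at most those of $G_\beta$. Its range, and hence its rank $r$, do not depend on $\beta$.

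*Step 1. Convexity.* For $k\le r$ put $S_k(\beta)=\sum_{i\le k}\log\nu_i(\beta)$. Then $e^{S_k(\beta)}$ is the maximum of $\det[\langle G^M_\beta g_a,g_b\rangle]$ over orthonormal $g_1,\ldots,g_k$. By the Cauchy-Binet formula, each determinant is a nonnegative combination of the functions $(j_1\cdots j_k)^{-2\beta}$ with $j_1,\ldots,j_k\le M$. Therefore $S_k$ is convex, with slopes in $[-2k\log M,0]$.

*Step 2. A grid of orders.* Let $q$ be the least positive integer with

$$4(\beta_2-\beta_1)(\log M)/q^2\le\tfrac14\log\ell .$$

Then $q\le C\sqrt{\ell/\log\ell}$. For each $k$ we construct a space $W_k$, of dimension at most $2k(2q+1)$, such that

$$\langle G^M_\beta g,g\rangle\le\ell^{1/4}\nu_k(\beta)\quad\text{for all }\beta\in B\text{ and all unit }g\perp W_k. \tag{11}$$

If $2k>r$, take the range of $G^M_\beta$. Here we set $\nu_k=0$ for $k>r$.

Otherwise cut $B$ into $q$ equal pieces. Cut it further where the slope of $S_{2k}/k$ crosses a multiple of $4(\log M)/q$. There are at most $2q$ pieces, and on each of them $S_{2k}/k$ is within $\frac14\log\ell$ of its chord. Let $W_k$ be spanned by the first $2k$ eigenvectors of $G^M_\beta$ at all the endpoints.

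Put $H=(S_{2k}-S_k)/k$, so that $\log\nu_{2k}\le H\le\log\nu_k$. Let $\beta=(1-s)\beta'+s\beta''$ lie in the piece $[\beta',\beta'']$. For a unit vector $g\perp W_k$, Hölder's inequality gives

$$\langle G^M_\beta g,g\rangle\le\langle G^M_{\beta'}g,g\rangle^{1-s}\langle G^M_{\beta''}g,g\rangle^{s}\le e^{(1-s)H(\beta')+sH(\beta'')}.$$

Since $S_k$ lies below its chord, the last exponent is at most $H(\beta)+\frac14\log\ell$. This proves (11).

*Step 3. The transform.* Orthogonalize the constant vector, followed by bases of $W_1,W_2,W_4,\ldots$ Given $(\beta,c)$, let $k$ be the power of two with $n\le k<2n$. Then $V_J$ contains $1$ and $W_k$ for some $J\le Cnq$.

For a unit vector $g\perp V_J$, Cauchy-Schwarz and (11) give

$$\Big\langle\sum_{j\le M}a_j\phi_j,\ g\Big\rangle^2\le c^2\langle G^M_\beta g,g\rangle\le\ell^{1/4}n/m.$$

By (2), $\operatorname{dist}(f,V_J)^2\le C\ell^{1/4}n/m$. Now use (5) and Lemma 1. ∎

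## 5 Example: Geometric Time Courses

Both theorems are sharp on designs with geometrically spaced times and unequal replication. We need a discrete Hardy inequality, proved in the Appendix.

**Lemma 4** *Let $k\ge0$ be even, and let $\gamma=\beta-1/2$ range over a fixed compact subset of $(k,k+2)$.*

*(a) If $p_f$ is the Taylor polynomial of $f$ at zero of degree $k$, then*

$$\sum_{s\ge1}4^{\gamma s}\,|f(2^{-s})-p_f(2^{-s})|^2\le C|f|_\beta^2 .$$

*(b) There is $\kappa_0>0$ such that, for each $s\ge1$, some $f_s\in\mathcal F_\beta(1)$ equals $\kappa_02^{-\gamma s}$ at $2^{-s}$ and vanishes at zero and at every $2^{-r}$ with $r\ne s$.*

**Design-free transforms.** The first lower bound holds even when the order and the radius are known.

**Theorem 3** *Fix $\beta>1/2$ such that $\beta-1/2$ is not an even integer. For every design-free transform, random or not, there are a nonrandom design $t$ and a curve $f\in\mathcal F_\beta(1)$ with*

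$$\mathbb E\inf_{w\in\mathcal M}\|\widehat f_w-f\|^2\ge\kappa\sqrt{\log m}\;R^*(t,\beta,1).$$

**Proof.** Let $\gamma=\beta-1/2$ and $L=\lfloor(\log_2m)/(4\gamma)\rfloor$, so that $4^{\gamma L}\le\sqrt m$. For $1\le s\le L$, let the design $t^s$ have $\lceil4^{\gamma r}\rceil$ observations at $2^{-r}$ for each $r\in\{1,\ldots,L\}\setminus\{s\}$. Put the remaining observations, at least $m/2$ of them, at $2^{-s}$.

Project the data on the span of the polynomials of degree at most $k$ and the indicator of the point $2^{-s}$. By Lemma 4(a), the squared bias is at most $C/m$. So $R^*(t^s,\beta,1)\le C/m$.

Now fix a realization of the list of functions, and let $J=\lceil\sqrt L\rceil$. The $L$ designs have the same support, so the same functions are discarded for all of them. Let $V$ be the space of functions spanned by the first $J$ that are retained, or by all of them if there are fewer. Put

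$$U=\big\{(2^{\gamma r}v(2^{-r}))_{r\le L}:v\in V\big\}\subset\mathbb R^L .$$

Let $h_1,\ldots,h_L$ be the diagonal entries of the projection on $U$. Then $\sum h_s\le J$, and $u_s^2\le h_s|u|^2$ for $u\in U$. At least half of the indices satisfy $h_s\le2J/L\le1/2$.

Take such an $s$, and any $v\in V$ with image $u\in U$. At the design $t^s$ there are two cases. If $|u_s|\le\kappa_0/2$, the observations at $2^{-s}$ give

$$m\|f_s-v\|^2\ge\frac m2\,4^{-\gamma s}\,\frac{\kappa_0^2}{4}\ge\kappa\sqrt m.$$

If $|u_s|>\kappa_0/2$, the other observations give

$$m\|f_s-v\|^2\ge\sum_{r\ne s}u_r^2\ge\frac{|u|^2}2\ge\frac{Lu_s^2}{4J}\ge\kappa\sqrt L .$$

By Lemma 2, the expected oracle loss at $(t^s,f_s)$, given the list, is at least $\kappa\sqrt L/m$ for at least half of the $s$. Averaging over $s$ and over the list yields a nonrandom $s$ with the required property. ∎

**Arbitrary transforms.** For the second lower bound we use a single design. Its one important time point changes with the order of smoothness.

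**Theorem 4** *Suppose that $\beta_1<\beta_2$. There is a design $t$ such that, for every transform, random or not, there are $\beta\in B$, $0<c\le1$ and $f\in\mathcal F_\beta(c)$ with*

$$\mathbb E\inf_{w\in\mathcal M}\|\widehat f_w-f\|^2\ge\kappa\sqrt{\frac{\log m}{\log\log m}}\;R^*(t,\beta,c).$$

**Proof.** Fix an interval $[\gamma_0-\delta,\gamma_0]\subset[\beta_1-\frac12,\beta_2-\frac12]$, with $\delta>0$, that contains no even integer. Put

$$\Delta=\lceil\log_2\ell\rceil,\qquad P=\lfloor a\sqrt{\ell/\Delta}\rfloor,\qquad b=\lceil\Delta P/\delta\rceil .$$

Choose the constant $a>0$ so small that $4^{\gamma_0bP}\le\sqrt m$. For $i=1,\ldots,P$, place

$$m_i=\big\lceil4^{\gamma_0bi}\,2^{-\Delta i^2}\big\rceil$$

observations at $x_i=2^{-bi}$. The quantity being rounded is at least one, since $\Delta i\le\delta b\le\gamma_0b$. Also $\sum m_i\le2P\sqrt m<m$. Put the remaining observations at zero.

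For $s=1,\ldots,P$ define

$$\gamma_s=\gamma_0-\Delta s/b,\qquad c_s^2=2^{\Delta(1-s^2)},\qquad\mathcal F^{(s)}=\mathcal F_{\gamma_s+1/2}(c_s).$$

The orders lie in $B$, and $c_s\le1$. Completing the square gives

$$2^{\Delta(1-(i-s)^2)}\le c_s^2\,m_i\,4^{-\gamma_sbi}\le2\cdot2^{\Delta(1-(i-s)^2)}. \tag{12}$$

The right side is at most $2$ for $i\ne s$. Project on the span of the polynomials of degree at most $k$ and the indicator of $x_s$. By Lemma 4(a) and $p_f(0)=f(0)$, the minimax risk over $\mathcal F^{(s)}$ is at most $C/m$.

By Lemma 4(b) and (12), $\mathcal F^{(s)}$ contains a curve $f^{(s)}$ that vanishes at all design points except $x_s$ and has

$$m\|f^{(s)}\|^2\ge\kappa_0^22^\Delta\ge\kappa_0^2\ell .$$

These $P$ curves are orthogonal. Fix the transform, take $J=\lfloor P/4\rfloor$, and let $\Pi_J$ be the projection on $V_J$. Then

$$\sum_s\|\Pi_Jf^{(s)}\|^2/\|f^{(s)}\|^2\le J.$$

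So at least half of the $s$ satisfy $\operatorname{dist}(f^{(s)},V_J)^2\ge\kappa_0^2\ell/(2m)$. For these, Lemma 2 bounds the expected oracle loss below by $\kappa P/m$. Average over $s$ and over the transform. ∎

## 6 Example: The Cosine Transform

At its worst design the cosine transform loses exactly half a derivative. Its risk has order

$$r_m=m^{-(2\beta-1)/(2\beta)},$$

which is the usual rate with $\beta-1/2$ in place of $\beta$. The loss occurs without large gaps between the times. It affects all nonnegative weights, so thresholding does not remove it.

**Theorem 5** *Fix $\beta>1/2$ and use the cosine transform.*

*(a) At every design, truncation at $J=\lceil m^{1/(2\beta)}\rceil$ has risk at most $Cr_m$ over $\mathcal F_\beta(1)$.*

*(b) There are an integer $K\asymp m^{1/(2\beta)}$, a design of distinct points with no gap longer than $32/m$, and a curve $f\in\mathcal F_\beta(1)$ with the following properties. The curve is orthogonal to $\phi_0,\ldots,\phi_K$ at the design, $\|f\|^2\asymp r_m$, and*

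$$\mathbb P\Big(\inf_{w\ge0}\|\widehat f_w-f\|^2\ge\kappa r_m\Big)\ge1-e^{-\kappa K}.$$

Dividing by the bound on $R^*$ in Lemma 1 gives the last row of the table.

**Proof.** Part (a) follows from (2). For (b) we use a Bernstein-Szegő weight, whose orthogonal polynomials are explicit (Szegő, 1975, Section 2.6).

*Step 1. The weight.* Let $p=\lfloor am^{1/(4\beta)}\rfloor$ for a small constant $a>0$. Put $K=p^2$, $\alpha=(p-1)/p^2$, and

$$A(z)=1-\alpha(z+\cdots+z^p),\qquad\omega(x)=|A(e^{\mathrm i\pi x})|^{-2}\ge1/4 .$$

The polynomial $A$ has no zeros in the closed unit disc. Write $1/A=\sum_{l\ge0}d_lz^l$. Then $d_0=1$ and $d_l=\alpha\sum_{i=1}^pd_{l-i}$ for $l\ge1$, with $d_l=0$ for $l<0$.

For $1\le l\le p$ we have $d_l=\alpha(1+\alpha)^{l-1}\le e/p$. The recursion extends $0\le d_l\le e/p$ to all $l\ge1$. Since $\sum d_l=1/A(1)=p$,

$$W:=\int_0^1\omega=\sum_ld_l^2\in[1,4].$$

*Step 2. The orthogonal functions.* For $r>p$ and $z=e^{\mathrm i\pi x}$, put

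$$\zeta_r=\phi_r-\alpha\sum_{i=1}^p\phi_{r-i}=\sqrt2\,\operatorname{Re}\big(z^rA(\bar z)\big).$$

For $0\le j\le r$, the integral $\int_0^1\zeta_r(x)\sqrt2\cos(\pi jx)\,\omega(x)\,dx$ is the constant term of $(z^{r+j}+z^{r-j})/A(z)$. This is zero for $j<r$ and one for $j=r$. So, under the density $\omega/W$, the Gram-Schmidt process turns $\phi_r$ into $\sqrt W\zeta_r$.

This density is at least $1/16$, and $K\log K=o(m)$. The Appendix therefore supplies $m$ distinct points, with gaps at most $32/m$, whose empirical measure agrees with $\omega/W$ on cosine polynomials of degree at most $6K$. At this design, the Gram-Schmidt process gives the same functions up to degree $3K$.

*Step 3. The curve.* Put

$$b_r=m^{-1/2}\big(1-|r-2K|/K\big)_+,\qquad f=\sum_{K<r<3K}b_r\zeta_r .$$

Then $f$ is orthogonal to $\phi_0,\ldots,\phi_K$, and $\|f\|^2=\sum b_r^2/W\asymp K/m\asymp r_m$.

The cosine coefficients of $f$ vanish outside $1\le j<3K$, and in that range

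$$a_j=b_j-\alpha\sum_{i=1}^pb_{j+i}=\frac{b_j}p+\alpha\sum_{i=1}^p(b_j-b_{j+i}).$$

Hence $|a_j|\le m^{-1/2}(1/p+p/K)=2/\sqrt{Km}$. It follows that $|f|_\beta^2\le4\cdot3^{2\beta+1}K^{2\beta}/m$, which is at most one when $a$ is small.

*Step 4. The loss.* At least $K$ of the Gram-Schmidt coefficients $b_r/\sqrt W$ lie in $[\frac14m^{-1/2},m^{-1/2}]$. The corresponding observed coefficients are negative independently, each with probability at least $\mathbb P(N(0,1)<-1)$. Each negative one contributes at least $1/(16m)$ to the loss, whatever nonnegative weight it receives. Hoeffding's inequality completes the proof. ∎

**Confidence balls and clustering.** Let $1/2<\beta<1$, so that $K\gg\sqrt m$ and $\sqrt{r_m}\gg m^{-1/4}$. The choice $J\le\sqrt m$ and the radius $m^{-1/4}$ are those of the multiscale version of CATS. As in CATS, the misclustering rate $\eta$ is the fraction of pairs of curves on which the estimated and true partitions disagree.

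**Corollary 1** *Let $1/2<\beta<1$, and take the design and the curve $f$ of Theorem 5(b).*

*(a) Suppose that a ball is centered at a cosine estimate $\widehat f_w$ with $w\ge0$ and covers $f$ with probability at least $1-\alpha$. Then its radius is at least $\kappa\sqrt{r_m}$ with probability at least $1-\alpha-o(1)$.*

*(b) Observe $N\ge2$ curves $s_if$ at this design, with independent fair signs $s_i$, and let the true partition be by sign. Any clustering computed from the first $K+1$ coefficients of the cosine transform has $\mathbb E\eta=1/2$. Optimal 2-means, applied to the centered and normalized estimates of Theorem 1, has $\eta\to0$ in probability as $m,N\to\infty$.*

**Proof.** Part (a) is immediate. In (b), the first $K+1$ coefficients are independent of the signs, which proves the first claim.

For the second, let $x_i$ be the centered and normalized estimates, and put $u=f/\|f\|$ and $\delta=N^{-1}\sum_i\|x_i-s_iu\|^2$. Since $f$ is centered, $\|x_i-s_iu\|\le2\|\widehat f_i-s_if\|/\|f\|$. Theorem 1 and Lemma 1 give

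$$\mathbb E\delta\le C\sqrt\ell\,m^{-2\beta/(2\beta+1)}/r_m\to0 .$$

The optimal average 2-means cost is at most $\delta$. So the center assigned to curve $i$ is at distance less than one from $s_iu$ for all but $4\delta N$ indices. With probability tending to one, both signs occur among the remaining indices. The disjoint open unit balls about $u$ and $-u$ then contain one center each. The two partitions agree on these indices, and so $\eta\le8\delta$. ∎

## 7 Discussion

Replacing the cosines by the list (7) reduces the price of the transformation from a power of $m$ to $\sqrt{\log m}$, and no list chosen in advance has a price of smaller order. The same list can serve curves observed at different sets of $m$ times. When the order of smoothness is unknown, tailoring the basis to the design gains only a further factor $\sqrt{\log\log m}$.

The lower bounds of Section 5 concern monotone shrinkage in one basis. They do not restrict methods that use the responses to select among several bases or to reorder coefficients. We have treated only Gaussian errors of known variance, and have not tried to make the constants useful at small $m$.

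Two questions remain open. Theorem 1 uses a random basis, and we do not know whether a nonrandom list attains the same order at all designs at once. We also do not know the least design-free price when the order is known and equals $5/2,9/2,\ldots$ These values do not affect the results for unknown order.

## Appendix

### Smoothed step functions

We prove (6). The sets $I_i^+$ are disjoint, and each is a union of at most two arcs. Put $F=\sum a_i1_{I_i^+}$. A translation by $v>0$ moves measure at most $2v$ out of each set, and at most $2v$ into it. Hence

$$\int_{-1}^1|F(x+v)-F(x)|^2dx\le8v\sum_ia_i^2 .$$

In terms of the cosine coefficients $F_j$, the left side is $8\sum_jF_j^2\sin^2(\pi jv/2)$. Taking $v=2^{-l-1}$ gives

$$\sum_{2^l\le j<2^{l+1}}F_j^2\le2^{-l}\sum_ia_i^2.$$

Convolution with $\rho_h$ multiplies $F_j$ by a number of modulus at most $C(1+jh)^{-\beta_2}$. Therefore

$$|F*\rho_h|_\beta^2\le C\sum_{l\ge0}2^{l(2\beta-1)}(1+2^lh)^{-2\beta_2}\sum_ia_i^2\le C_1h^{1-2\beta}\sum_ia_i^2 .$$

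### Proof of Lemma 4

For (a), let $e_l^2$ be the sum of $j^{2\beta}a_j^2$ over $2^l\le j<2^{l+1}$. By Cauchy-Schwarz, the sum of $|a_j|$ over this block is at most $2^{-\gamma l}e_l$. Since $k<\gamma$, the cosine series can be differentiated $k$ times term by term.

Since $k$ is even, $\cos y$ differs from its Taylor polynomial of degree $k$ by at most $C\min(|y|^{k+2},|y|^k)$. With $\delta=\min(\gamma-k,\,k+2-\gamma)$, this gives

$$2^{\gamma s}|f(2^{-s})-p_f(2^{-s})|\le C\sum_{l\ge0}2^{-\delta|l-s|}e_l .$$

Young's convolution inequality proves (a).

For (b), fix a smooth function $v$ supported in $(3/4,5/4)$ with $v(1)=1$. Put $f_s(x)=\kappa_02^{-\gamma s}v(2^sx)$ on $[0,1]$. By (3), $|f_s|_\beta\le1$ when $\kappa_0$ is small.

### Equal-weight quadrature

Equal-weight formulas exist in much greater generality (Kane, 2015). We give a short argument for our case, using Brouwer's theorem as in Bondarenko and Viazovska (2010).

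Let $\omega_0\ge1/16$ be a continuous probability density on $[0,1]$, and suppose that $D\ge2$ and $D\log D=o(m)$. Let $\mathcal V$ be the compact convex set of $v\in\operatorname{span}(\phi_1,\ldots,\phi_D)$ with $\sup|v|\le1/32$.

For $v\in\mathcal V$, let $\mu_v$ be the empirical measure of the $(i-\frac12)/m$ quantiles of the density $\omega_0+v$. These points depend continuously on $v$, are distinct, and leave no gap longer than $32/m$. The signed measure $\nu_v=(\omega_0+v)\,dx-\mu_v$ has total mass zero, and its distribution function is bounded by $1/(2m)$.

Put $k_D(x,y)=\sum_{j=1}^D\phi_j(x)\phi_j(y)$ and $\Gamma v(x)=\int k_D(x,y)\,d\nu_v(y)$. The Dirichlet kernel bound and Bernstein's inequality in $L_1$ give

$$\int_0^1|\partial_yk_D(x,y)|\,dy\le CD\log D.$$

Integrating by parts, $\sup|\Gamma v|\le CD(\log D)/m\le1/32$. So $\Gamma$ maps $\mathcal V$ continuously into itself and has a fixed point $v$. Comparing coefficients in $\Gamma v=v$ gives $\int\phi_j\,d\mu_v=\int\phi_j\,\omega_0$ for $1\le j\le D$. The identity for $j=0$ is automatic.
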